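\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathcal E}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\va}{\mathbf a}
\newcommand{\vc}{\mathbf c}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\mA}{\mathbf A}
\newcommand{\mG}{\mathbf G}
\newcommand{\mI}{\mathbf I}
\newcommand{\freq}{{\boldsymbol\omega}}
\newcommand{\pw}{p_{\boldsymbol\Omega}}
\newcommand{\px}{p_{\mathbf X}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\title{A Short Convergence Proof for Random Fourier Expansions Fitted to Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bliek, Verstraete, Verhaegen and Wahls that a random Fourier expansion (RFE), fitted to noisy measurements by regularized least squares, converges to the measured function.
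The proof rests on Fourier inversion and two applications of the scalar strong law of large numbers.
It needs no upper bound on the fitted weights, and it covers the whole data-dependent range of the regularization parameter at once.
As in the original proof, the required number of measurements depends on the number of basis functions.
The original statement does not display this dependence, and we show that it cannot be removed.
It does disappear if the regularization parameter is at least a fixed fraction of its upper limit.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{unctions} that can only be measured at high cost and with noise are often optimized with the help of a surrogate model.
Random Fourier expansions (RFEs)~\cite{rahimi2007} are convenient surrogates, because their frequencies and phases are drawn once and only a linear least squares problem remains.
Classical results show that such expansions are accurate for ideal weights, which are computed from the Fourier transform of the function~\cite{barron1993,rahimi2008uniform}.
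In their analysis of the DONE optimization algorithm, Bliek et al.~\cite[Thm.~4]{bliek} gave a convergence theorem for the weights that are actually fitted.
It allows every positive regularization parameter below a limit that depends on the data.

The proof in~\cite{bliek} confines the weights to a ball and splits the empirical error into three terms.
It then uses Jennrich's uniform law of large numbers~\cite{jennrich} twice, Vapnik's key theorem~\cite{vapnik}, and a uniform approximation theorem from~\cite{rahimi2008uniform}.
A delicate point is that the radius of the ball depends on the sample and on the regularization parameter, whereas the uniform law concerns a fixed set.

We know of no other proof of this theorem, but several related results exist.
Rahimi and Recht~\cite{rahimi2008sinks} treat constrained weights and Lipschitz losses with Rademacher complexities.
Rudi and Rosasco~\cite{rudi} obtain rates for a suitably tuned regularization parameter from concentration inequalities for operators.
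Mourtada and Rosasco~\cite{mourtadarosasco} give an elementary analysis of ridge regression for a well-specified linear model, with a bound that diverges as the regularization vanishes.
These works provide finite-sample rates, but their statements do not cover the parameter range of~\cite{bliek}.

The proof in this paper controls the \emph{relative} difference between the empirical and the expected error.
All residuals, noise included, lie in one finite-dimensional space.
A single Gram matrix therefore controls this difference for all weights, however large.
The ball, the splitting of the error and the three cited theorems all become unnecessary, and no concentration inequality takes their place.

The ingredients are known.
Cohen, Davenport and Leviatan~\cite{cohen}, whose work is closest in method, compare empirical and true norms through the Gram matrix of an orthonormal basis.
They study a truncated, unregularized estimator with a matrix Chernoff bound and handle the noise separately.
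Adjoining the measurements to the span of the basis functions is the subspace embedding argument of randomized linear algebra~\cite{sarlos,woodruff}.
Our contribution is to see that these ideas reduce the theorem of~\cite{bliek} to the ordinary law of large numbers.

Section~\ref{sec:RFE} contains the setting, the theorem and its complete proof.
Section~\ref{sec:hyp} settles how the number of measurements must be related to the other parameters.
Its two results are proved in the appendices and are not used in the main proof.
Conclusions follow in Section~\ref{sec:concl}.

\section{Random Fourier Expansions}\label{sec:RFE}

In this section, we recall the model of~\cite{bliek} and prove convergence, first for the ideal weights and then for the fitted ones.

\begin{definition}
Let $\freq_1,\freq_2,\ldots\in\R^d$ have probability density function (p.d.f.) $\pw$, and let $b_1,b_2,\ldots$ have the uniform p.d.f.\ $p_B$ on $[0,2\pi]$, all independently.
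The RFE with weights $\vc\in\R^D$ is the function $\vx\mapsto\va(\vx)\vc$, where
\begin{align}
\va(\vx)=\left[\cos(\freq_1^T\vx+b_1)\ \cdots\ \cos(\freq_D^T\vx+b_D)\right].
\end{align}
\end{definition}

Let $f\in L^2(\R^d)$ be real-valued, and let $\px$ be a p.d.f.\ on a set $\mathcal X\subseteq\R^d$.
The quantity of interest is
\begin{align}
\err(\vc)=\int_{\mathcal X}\left(f(\vx)-\va(\vx)\vc\right)^2\px(\vx)\,d\vx .
\end{align}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.

\subsection{Ideal RFE Weights}

Let $\hat f(\freq)=\int f(\vx)e^{-i\freq^T\vx}d\vx$, understood in the $L^2$ sense, and put
\begin{align}
\bar c(\freq,b)&=\frac1\pi|\hat f(\freq)|\cos(\angle\hat f(\freq)-b),\\
w(\freq,b)&=\frac{\bar c(\freq,b)}{(2\pi)^d\pw(\freq)p_B(b)},
\end{align}
with $0/0=0$.
Throughout the paper we make the assumption of~\cite[Thm.~4]{bliek} that
\begin{align}\label{eq:K}
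K=\sup_{\freq,b}|w(\freq,b)|<\infty .
\end{align}
The ideal weight vector $\vc^*\in\R^D$ has entries $c_k^*=w(\freq_k,b_k)/D$.
It turns the RFE into a Monte Carlo average, as in~\cite{barron1993,rahimi2008sinks,bliek}.

\begin{theorem}\label{thm:ideal}
Almost surely, $\err(\vc^*)\to0$ as $D\to\infty$.
\end{theorem}

\begin{proof}
The value $\va(\vx)\vc^*$ is the average of the $D$ i.i.d.\ variables $Z_k(\vx)=w(\freq_k,b_k)\cos(\freq_k^T\vx+b_k)$, which are bounded by $K$.
Taking $b=\angle\hat f(\freq)$ in~\eqref{eq:K} bounds $|\hat f|$ by a multiple of $\pw$, so $\hat f$ is integrable.
Since $\int_0^{2\pi}\cos(\alpha-b)\cos(\beta+b)\,db=\pi\cos(\alpha+\beta)$, Fourier inversion gives
\begin{align}
\E[Z_k(\vx)]&=\frac1{(2\pi)^d}\int_{\R^d}|\hat f(\freq)|\cos(\angle\hat f(\freq)+\freq^T\vx)\,d\freq\nonumber\\
&=f(\vx)\label{eq:mean}
\end{align}
for almost every $\vx$.
In particular, $|f|\le K$ almost everywhere.
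By the strong law of large numbers and Fubini's theorem, almost surely $\va(\vx)\vc^*\to f(\vx)$ for almost every $\vx$.
Bounded convergence yields $\err(\vc^*)\to0$.
\end{proof}

\subsection{Convergence of the Least Squares Solution}

The measurements are $y_n=f(\vx_n)+\eta_n$ for $n=1,2,\ldots$.
The points $\vx_n$ are i.i.d.\ with p.d.f.\ $\px$, and the noise terms $\eta_n$ are i.i.d.\ with mean zero and variance $\sigma^2<\infty$.
Points, noise and basis functions are independent of each other.
The empirical error and its expectation over the measurements are
\begin{align}
R_N(\vc)&=\frac1N\sum_{n=1}^N\left(y_n-\va(\vx_n)\vc\right)^2,\\
R(\vc)&=\err(\vc)+\sigma^2 .
\end{align}
The next theorem compares the two on all of $\R^D$.

\begin{theorem}\label{thm:rel}
For each $D$ there are random variables $\tau_{N,D}$ such that, almost surely, $\tau_{N,D}\to0$ as $N\to\infty$ and
\begin{align}
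|R_N(\vc)-R(\vc)|\le\tau_{N,D}\,R(\vc)
\end{align}
for all $N$ and all $\vc\in\R^D$.
\end{theorem}

\begin{proof}
Condition on the basis functions.
Regard $y$ and the $D$ entries of $\va(\vx)$ as square integrable functions of a single measurement $(\vx,y)$.
Apply the Gram--Schmidt procedure, discarding dependent elements, to get a column vector $\vu(\vx,y)$ of orthonormal functions with the same span.
For every $\vc$ there is then a vector $\vv$ with $y-\va(\vx)\vc=\vv^T\vu(\vx,y)$, outside a null set that does not depend on $\vc$.
Hence $R(\vc)=\vv^T\vv$ and $R_N(\vc)=\vv^T\mG_N\vv$, where
\begin{align}
\mG_N=\frac1N\sum_{n=1}^N\vu(\vx_n,y_n)\vu(\vx_n,y_n)^T .
\end{align}
The strong law of large numbers, applied to each entry, gives $\mG_N\to\mI$ almost surely.
Take $\tau_{N,D}=\|\mG_N-\mI\|$.
\end{proof}

Let $\mA_N$ have rows $\va(\vx_1),\ldots,\va(\vx_N)$, and let $\vy_N=[y_1\cdots y_N]^T$.
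For $\lambda>0$, the minimizer of $NR_N(\vc)+\lambda\|\vc\|^2$ is
\begin{align}
\vc_\lambda=\left(\mA_N^T\mA_N+\lambda\mI\right)^{-1}\mA_N^T\vy_N .
\end{align}
As in~\cite{bliek}, the admissible range is $0<\lambda\le N\Lambda$, where $\Lambda$ solves
\begin{align}\label{eq:Lambda}
\|\vc_{N\Lambda}\|=\|\vc^*\| .
\end{align}
The range is empty if there is no positive solution.

We can now prove~\cite[Thm.~4]{bliek}.
Its further assumptions, that $\mathcal X$ is compact, $\pw$ is continuous and the noise is normal, are not needed.
Its assumption $f\in L^\infty$ follows from~\eqref{eq:K}, as seen above.
The notation $N_0(D)$ is discussed in Section~\ref{sec:D}.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ and $\delta>0$ there are deterministic numbers $D_0$ and $N_0(D)$ such that, with probability at least $1-\delta$,
\begin{align}
\int_{\mathcal X}\left(f(\vx)-\va(\vx)\vc_\lambda\right)^2\px(\vx)\,d\vx<\epsilon
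\end{align}
holds simultaneously for all $D\ge D_0$, $N\ge N_0(D)$ and $0<\lambda\le N\Lambda$.
\end{theorem}

\begin{proof}
Let $s_j\ge0$ be the eigenvalues of $\mA_N^T\mA_N$, and let $\beta_j$ be the coordinates of $\mA_N^T\vy_N$ in a corresponding orthonormal eigenbasis. Then
\begin{align}\label{eq:norm}
\|\vc_\lambda\|^2=\sum_{j=1}^D\frac{\beta_j^2}{(s_j+\lambda)^2}
\end{align}
is nonincreasing in $\lambda$.
Thus $\|\vc_\lambda\|\ge\|\vc^*\|$ for every admissible $\lambda$.
The minimizer $\vc_\lambda$ pays at least the penalty that $\vc^*$ pays, so
\begin{align}\label{eq:compare}
R_N(\vc_\lambda)\le R_N(\vc^*).
\end{align}

Fix $t\in(0,1)$ with $\frac{1+t}{1-t}(\frac\epsilon2+\sigma^2)<\epsilon+\sigma^2$.
By Theorem~\ref{thm:ideal}, choose $D_0\ge1$ such that $\err(\vc^*)\le\epsilon/2$ for all $D\ge D_0$, except with probability at most $\delta/2$.
By Theorem~\ref{thm:rel}, choose $N_0(D)$ such that $\tau_{N,D}\le t$ for all $N\ge N_0(D)$, except with probability at most $2^{-D-1}\delta$.
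These probabilities sum to at most $\delta$.
Outside the exceptional events, all $D$, $N$ and $\lambda$ in the statement satisfy
\begin{align}\label{eq:chain}
R(\vc_\lambda)\le\frac{R_N(\vc_\lambda)}{1-t}\le\frac{R_N(\vc^*)}{1-t}\le\frac{1+t}{1-t}R(\vc^*)<\epsilon+\sigma^2 .
\end{align}
Subtracting $\sigma^2$ gives $\err(\vc_\lambda)<\epsilon$.
\end{proof}

The order $1/D$ that appears inside the proof in~\cite{bliek} is retained.
Since $t$ can be arbitrarily small, the first three inequalities in~\eqref{eq:chain} show that, almost surely, $\err(\vc_\lambda)\le\err(\vc^*)+o(1)$ as $N\to\infty$, uniformly over admissible $\lambda$.
Moreover, by~\eqref{eq:mean},
\begin{align}\label{eq:rate}
\E[\err(\vc^*)]=\frac1D\int_{\mathcal X}\mathrm{Var}[Z_1(\vx)]\,\px(\vx)\,d\vx\le\frac{K^2}{D}.
\end{align}

\section{Choice of Hyper-parameters}\label{sec:hyp}

In this section, we examine whether one value of $N_0$ can serve for all large $D$.

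\subsection{Number of Basis Functions}\label{sec:D}

The statement in~\cite{bliek} introduces $N_0$ and $D_0$ together as constants.
Its proof lets $N\to\infty$ with $D$ held fixed, so the $N_0$ obtained there depends on $D$, as in Theorem~\ref{thm:main}.
If the statement is read literally, with one $N_0$ for all $D\ge D_0$, it is false for every nonzero $f$ as soon as noise is present.

\begin{theorem}\label{thm:neg}
Suppose that $f\ne0$ in $L^2$ and that the noise is normal with $\sigma>0$.
Take $D=N$.
For every $T>0$ there are deterministic numbers $\lambda_N>0$ such that
\begin{align}
\lim_{N\to\infty}P\left(\lambda_N\text{ is admissible and }\err(\vc_{\lambda_N})>T\right)=1 .
\end{align}
\end{theorem}

Appendix~\ref{app:neg} contains the proof.
The effect is the familiar error peak at the interpolation threshold~\cite{belkin}.
The symmetry argument we use is akin to the treatment of leverage scores in~\cite{mourtada}.

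\subsection{Lower Bound on the Regularization Parameter}

The failure in Theorem~\ref{thm:neg} comes from values of $\lambda$ far below $N\Lambda$.
Once these are excluded, $N_0$ and $D_0$ can be chosen independently of each other.

\begin{theorem}\label{thm:pos}
Let $0<\theta\le1$, and suppose that $Q=\E[(y_1^2+1)^2]$ is finite, as it is for normal noise.
For every $N$, $D$ and $\delta>0$, with probability at least $1-\delta$, all admissible $\lambda\ge\theta N\Lambda$ satisfy
\begin{align}
\err(\vc_\lambda)\le\frac1\delta\left[\frac{K^2}{D}+2\left(1+\frac{K^2}{\theta^2}\right)\sqrt{\frac QN}\,\right].
\end{align}
\end{theorem}

This is proved in Appendix~\ref{app:pos}.

\section{Conclusions}\label{sec:concl}

We have derived the convergence of least squares RFEs from three elementary facts.
The ideal weights form a Monte Carlo average of the unknown function.
Every admissible least squares solution fits the data at least as well as they do.
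Finally, the relative difference between the empirical and the expected error vanishes for all weights at once, because one Gram matrix converges.
We have also shown that, over the full range of the regularization parameter, the number of noisy measurements has to grow with the number of basis functions.

\appendices

\section{Proof of divergence at the interpolation threshold}\label{app:neg}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
We may assume $T\ge4K^2$.
The determinant of the square matrix $\mA_N$ is a real analytic function of the points, frequencies and phases.
It is not identically zero: with $\mathbf e$ a unit vector, the choice $\freq_k=(k-1)\mathbf e$, $b_k=0$, $\vx_n=\pi(n-\frac12)\mathbf e/N$ gives the invertible matrix of the discrete cosine transform.
Its zero set is therefore Lebesgue null.
The arguments have a joint p.d.f., so $\mA_N$ is almost surely invertible, and $\vc_\lambda\to\vc_0=\mA_N^{-1}\vy_N$ as $\lambda\downarrow0$.

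Draw one more independent point $\vx_0$ from $\px$.
Almost surely there is a unit vector $(v_0,\ldots,v_N)$, unique up to sign, with $\sum_{n=0}^Nv_n\va(\vx_n)=0$, and it has $v_0\ne0$.
The $N+1$ points are exchangeable, so $\E[v_0^2]=1/(N+1)$.
Since $\va(\vx_n)\vc_0=y_n$ for $1\le n\le N$,
\begin{align}
\va(\vx_0)\vc_0=-\frac1{v_0}\sum_{n=1}^Nv_ny_n .
\end{align}
Given the points and the basis functions, this is a normal variable with variance $\sigma^2(v_0^{-2}-1)$, which tends to infinity in probability.
A normal density with variance $s^2$ is bounded by $1/s$, and hence
\begin{align}
q_N=P\left((f(\vx_0)-\va(\vx_0)\vc_0)^2\le2T\right)\to0 .
\end{align}
Whenever $\err(\vc_0)\le T$, Markov's inequality shows that this event has probability at least $1/2$ over $\vx_0$.
Thus $P(\err(\vc_0)\le T)\le2q_N\to0$.
As $\err(\vc_\lambda)\to\err(\vc_0)$ almost surely for $\lambda\downarrow0$, we can pick $\lambda_N>0$ with
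\begin{align}
P(\err(\vc_{\lambda_N})>T)\ge P(\err(\vc_0)>T)-1/N\to1 .
\end{align}

It remains to check admissibility.
Note that $\|\vc^*\|\le K/\sqrt D$.
Any $\vc$ with $\|\vc\|\le\|\vc^*\|$ therefore has $|\va(\vx)\vc|\le K$ and $\err(\vc)\le4K^2\le T$.
So $\err(\vc_{\lambda_N})>T$ forces $\|\vc_{\lambda_N}\|>\|\vc^*\|$.
Also, $P(\vc^*=0)=P(w(\freq_1,b_1)=0)^N\to0$, by~\eqref{eq:mean} and $f\ne0$.
When $\|\vc_{\lambda_N}\|>\|\vc^*\|>0$, the expression~\eqref{eq:norm} decreases strictly and continuously to zero.
Equation~\eqref{eq:Lambda} then has a unique solution, and $N\Lambda>\lambda_N$.
\end{proof}

\section{Proof of the bound for a restricted parameter range}\label{app:pos}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $\vz_n=[\,y_n\ \ \va(\vx_n)/\sqrt D\,]^T$, so that $\|\vz_n\|^2\le y_n^2+1$.
Let $\boldsymbol\Delta$ be $\frac1N\sum_{n=1}^N\vz_n\vz_n^T$ minus its expectation given the basis functions.
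Summing the conditional variances of the entries gives $\E[\|\boldsymbol\Delta\|^2]\le\E[\|\vz_1\|^4]/N\le Q/N$.
Evaluating the quadratic form of $\boldsymbol\Delta$ at $[\,1\ \ {-\sqrt D}\vc^T\,]^T$ gives
\begin{align}\label{eq:abs}
|R_N(\vc)-R(\vc)|\le\left(1+D\|\vc\|^2\right)\|\boldsymbol\Delta\| .
\end{align}
By~\eqref{eq:norm}, $\lambda\|\vc_\lambda\|$ is nondecreasing in $\lambda$.
For admissible $\lambda\ge\theta N\Lambda$ we thus have $\|\vc_\lambda\|\le\|\vc^*\|/\theta\le K/(\theta\sqrt D)$.
Applying~\eqref{eq:abs} to both sides of~\eqref{eq:compare} yields
\begin{align}
\err(\vc_\lambda)\le\err(\vc^*)+2\left(1+K^2/\theta^2\right)\|\boldsymbol\Delta\| .
\end{align}
The right-hand side does not depend on $\lambda$.
The claim follows from~\eqref{eq:rate}, the bound $\E[\|\boldsymbol\Delta\|]\le\sqrt{Q/N}$ and Markov's inequality.
\end{proof}

\end{document}
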